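\documentclass[letterpaper, 10 pt]{article}
\usepackage{times}
\usepackage{amsmath, amssymb, theorem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{deff}{Definition}[section]

\title{\LARGE \bf Fault Isolation in Overactuated Systems: a short proof of the Cristofaro--Johansen theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Cristofaro and Johansen that, under a rank condition and a stability condition, a bank of correctly initialized unknown input observers detects and isolates up to $k_0-1$ actuator faults, where $k_0$ is the uniform sub-rank of the input matrix. Isolation means that distinct fault sets have distinct residual signatures. The proof tests one actuator at a time, and the test returns the exact fault set unless the fault signals lie in a finite union of proper subspaces. For $k_0\geq3$ no method is free of exceptions, as a four-actuator case study illustrates.
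\end{abstract}

\section{Introduction}
An overactuated system can produce a given control effect with many different inputs, and control allocation is the task of choosing among them \cite{JoFo}. This freedom allows the controller to do without a damaged actuator. It also makes that actuator harder to find, since its effect on the plant can be imitated by others. Cristofaro and Johansen \cite{CrJo13} addressed the difficulty with a bank of unknown input observers \cite{CPZ} whose residuals have prescribed directions, as in detection filter theory \cite{WhSp}. Their main result \cite[Theorem 3.1]{CrJo13} states that, under a rank condition and a stability condition, the bank detects and isolates up to $k_0-1$ simultaneous faults, where $k_0$ is the largest number such that any $k_0$ columns of the input matrix are independent. A related design based on decoupling appears in \cite{CrJo14}, and nonlinear plants are treated in \cite{CPJ}. Isolation by the pattern of vanishing residuals is classical \cite{MVW} and is surveyed in \cite{Varga}; exact and generic versions of the identification problem are distinguished in \cite{SSSN}.

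The purpose of this note is to give a simpler proof of that theorem, with the same hypotheses, the same observers and the same bound. The only earlier argument known to us is the original one. It expands the unassigned input directions over the assigned ones, introduces a doubly indexed family of observers and then reduces it, and discusses the combinations of directions produced by single and multiple faults. None of these steps is needed if each actuator is tested separately. One formula for a residual component shows both that a healthy actuator has a component which vanishes, and that all components of a faulty actuator respond to its fault. The unassigned directions are never computed. Thus the proof also covers the case in which $k_0$ is smaller than the rank of the input matrix, where the expansion can fail.

The observers and their gains are those of \cite{CrJo13}, and the error equation is that of \cite{CPZ}. Clearing a component because a residual vanishes is known as exoneration \cite{Cordier}, and it is also the way superimposed codes are decoded \cite{KaSi}. Choosing an observer whose index set contains all the faults is a standard step in the analysis of observer banks, see for instance \cite{YMKN}. Our contribution is to observe that these ingredients suffice, and to make precise what the conclusion guarantees.

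Section 2 fixes the model. Sections 3.1 and 3.2 contain the whole proof and end with the theorem. Section 3.3, on which the proof does not depend, examines faults that compensate each other. Section 4 works through an example.

\section{System and fault setup}
The plant is
$$
\dot x(t)=Ax(t)+B\tau(t),\qquad y(t)=Cx(t),\qquad \tau(t)=G\Delta(t)u(t),
$$
for $t\geq0$, with state $x\in\mathbb{R}^n$, output $y\in\mathbb{R}^p$, control effect $\tau\in\mathbb{R}^k$ and commanded input $u\in\mathbb{R}^m$, $m>k$. The matrix $C$ has rank $p$, and $W=BG=[W_1\ \cdots\ W_m]$ has rank $k$. The unknown matrix $\Delta(t)=\mathrm{diag}(\delta_1(t),\dots,\delta_m(t))$ describes the effectiveness of the actuators and equals $I$ in nominal operation. In terms of the \emph{fault signal} $f=(\Delta-I)u$,
\begin{equation}\label{plant}
\dot x=Ax+Wu+Wf.
\end{equation}
The signals $u$ and $f$ are locally integrable, and signals that agree almost everywhere are identified. The input may come from any feedback and any allocation law, with or without constraints. The \emph{fault set} is
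$$
\Sigma=\{i:\ f_i\not\equiv0\}.
$$
An actuator that is never used while degraded has no influence on (\ref{plant}) and is not counted as faulty.

\begin{deff}
The uniform sub-rank $k_0$ of $W$ is the largest $\ell\leq k$ such that any $\ell$ columns of $W$ are linearly independent.
\end{deff}
We take $k_0\geq1$, since otherwise there is nothing to prove. The letter $J$ always denotes a set $\{j_1<\dots<j_{k_0}\}\subseteq\{1,\dots,m\}$, and $W_J=[W_{j_1}\ \cdots\ W_{j_{k_0}}]$.

\section{Detection and isolation of faults}
One observer is attached to each of the $\binom{m}{k_0}$ sets $J$. We first derive the error equation of a single observer and then read off the components of its residual.

\subsection{Observer error dynamics}
Given $H,K_1\in\mathbb{R}^{n\times p}$, consider
$$
\dot z=Fz+RWu+Ky,\qquad \hat x=z+Hy,
$$
where
\begin{equation}\label{uio}
R=I-HC,\qquad F=RA-K_1C,\qquad K=K_1+FH.
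\end{equation}
The estimation error is $e=x-\hat x=Rx-z$, and (\ref{uio}) gives $RA-KC=FR$. Hence
\begin{equation}\label{err}
\dot e=(RA-KC)x-Fz+RWf=Fe+RWf.
\end{equation}
When $F$ is Hurwitz, the fault-free error tends to zero for every input and every initial state, and $(F,H,R,K)$ is an \emph{unknown input observer} in the sense of \cite{CrJo13}. Its residual is the measurable signal $r=y-C\hat x=Ce$.

\subsection{Testing one actuator at a time}
Let $S\in\mathbb{R}^{n\times p}$ be any solution of $CS=I$, that is
\begin{equation}\label{S}
S=C^T(CC^T)^{-1}+[I-C^T(CC^T)^{-1}C]S_*.
\end{equation}
Suppose that every $CW_J$ has rank $k_0$. Then $k_0\leq p$, and the first $k_0$ columns of $S$ form a matrix $\hat S$ with $C\hat S=[\mathbf{e}_1\ \cdots\ \mathbf{e}_{k_0}]$, where the $\mathbf{e}_a$ are the standard basis vectors of $\mathbb{R}^p$. For each $J$ take a diagonal negative definite matrix $M^J\in\mathbb{R}^{k_0\times k_0}$ and use in (\ref{uio}) the gains\footnote{In \cite[eq.~(15)]{CrJo13} the term containing $H_*$ is printed with an extra right factor $C$. It must be dropped for $H$ to have size $n\times p$.}
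\begin{align}
H^J&=(W_J-\hat S)(CW_J)^{-L}+H_*^J\,[I-CW_J(CW_J)^{-L}],\label{H}\\
K_1^J&=(R^JA\hat S-\hat SM^J)(C\hat S)^{-L}+K_*^J\,[I-C\hat S(C\hat S)^{-L}].\label{K}
\end{align}
Here $X^{-L}=(X^TX)^{-1}X^T$, and $S_*,H_*^J,K_*^J\in\mathbb{R}^{n\times p}$ are free. Multiplying (\ref{H}) on the right by $CW_J$, and (\ref{K}) by $C\hat S$, gives
\begin{equation}\label{dir}
R^JW_J=\hat S,\qquad F^J\hat S=\hat SM^J,
\end{equation}
and therefore
\begin{equation}\label{imp}
C\exp(F^Jt)R^JW_J=[\mathbf{e}_1\ \cdots\ \mathbf{e}_{k_0}]\exp(M^Jt).
\end{equation}

\begin{deff}\label{chan}
If $i=j_a\in J$, the component $r_i^J=\mathbf{e}_a^Tr^J$ is called a channel of actuator $i$. A channel is silent if it vanishes identically. The signature of a set $\Sigma$ consists of the channels that, with zero initial errors, are not silent for some $f$ whose components outside $\Sigma$ vanish.
\end{deff}
An actuator is cleared if one of its channels is silent, so that the diagnosis is
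\begin{equation}\label{rule}
\hat\Sigma=\{i:\ \mbox{no channel of $i$ is silent}\}.
\end{equation}

Let $e^J(0)=0$. For $i=j_a\in J$, let $\lambda$ be the $a$-th diagonal entry of $M^J$ and put $g_{ij}^J(t)=\mathbf{e}_a^TC\exp(F^Jt)R^JW_j$. By (\ref{imp}), $g_{ii}^J(t)=\exp(\lambda t)$ and $g_{ij}^J\equiv0$ for the other $j\in J$. Variation of constants in (\ref{err}) now yields
\begin{equation}\label{key}
r_i^J(t)=\int_0^t\exp(\lambda(t-s))f_i(s)\,ds+\sum_{j\notin J}\int_0^tg_{ij}^J(t-s)f_j(s)\,ds.
\end{equation}
The first integral, call it $\varphi$, determines $f_i$ through $f_i=\dot\varphi-\lambda\varphi$. For $|\Sigma|\leq k_0-1$, formula (\ref{key}) has the following consequences.

\medskip\noindent\emph{Healthy actuators.} If $i\notin\Sigma$, choose $J\supseteq\Sigma\cup\{i\}$. All the integrals vanish, so $r_i^J$ is silent, whatever the fault signals on $\Sigma$.

\medskip\noindent\emph{Faulty actuators.} If $i\in\Sigma$, take any $J\ni i$. Silence of $r_i^J$ prescribes $\varphi$, and hence $f_i$, in terms of the signals $f_j$, $j\notin J$. If these are all zero, it forces $f_i\equiv0$. So $r_i^J$ is never silent for $J\supseteq\Sigma$, and a fault in actuator $i$ alone leaves no channel of $i$ silent.

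\medskip\noindent Thus $i\in\Sigma$ exactly when all channels of $i$ belong to the signature of $\Sigma$. Moreover $\hat\Sigma\subseteq\Sigma$, with equality unless $f$ lies in the kernel of one of the finitely many linear maps $f\mapsto r_i^J$, $i\in\Sigma\cap J$. Each of these maps is nonzero on the signals supported in $\Sigma$, since it is nonzero on a fault in actuator $i$ alone. This completes the proof of the theorem.

\begin{theo}[Cristofaro and Johansen \cite{CrJo13}]\label{main}
Let the observers be given by (\ref{uio}) and (\ref{S})--(\ref{K}). Suppose that, for every $J$,
\begin{enumerate}
\item $\mathrm{rank}(W_J)=\mathrm{rank}(CW_J)=k_0$;
\item $S_*,H_*^J,K_*^J$ are chosen so that $F^J$ is Hurwitz.
\end{enumerate}
Then each $(F^J,H^J,R^J,K^J)$ is an unknown input observer satisfying (\ref{dir}), and the residuals detect and isolate up to $k_0-1$ simultaneous faults. Precisely, for zero initial estimation errors and $|\Sigma|\leq k_0-1$:
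\begin{enumerate}
\item[(a)] all residuals vanish identically if and only if $\Sigma=\emptyset$;
\item[(b)] $\Sigma$ consists of the actuators whose channels all belong to its signature, so distinct fault sets have distinct signatures;
\item[(c)] $\hat\Sigma\subseteq\Sigma$ for every fault signal, and $\hat\Sigma=\Sigma$ outside a finite union of proper linear subspaces of the space of fault signals supported in $\Sigma$. For $|\Sigma|\leq1$ there are no exceptions.
\end{enumerate}
\end{theo}

\begin{rem}
Isolation is not formally defined in \cite{CrJo13}, where it is decided from the residual components that vanish. Statement (b) is this notion in its standard form \cite{Varga}, and (c) describes what happens along an individual trajectory. The condition on the initial errors is that of \cite[Remark 3.1]{CrJo13}. Without it, $r^J$ gains the exponentially decaying term $C\exp(F^Jt)e^J(0)$.
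\end{rem}

\begin{rem}
No property of the kernels $g_{ij}^J$, $j\notin J$, has been used. The original argument instead writes each $R^JW_j$ as a combination of the columns of $\hat S$. This is valid for $k_0=k$, but not in general. For example, with $C=I$ and $W=[\mathbf{e}_1\ \ \mathbf{e}_2\ \ \mathbf{e}_3\ \ \mathbf{e}_1+\mathbf{e}_2]\in\mathbb{R}^{3\times4}$ one has $k_0=2$ and $\hat S=[\mathbf{e}_1\ \mathbf{e}_2]$, while $J=\{1,2\}$ and $H_*^J=0$ give $R^JW_3=\mathbf{e}_3$.
\end{rem}

\subsection{Compensating faults}
The exceptions in (c) are faults whose effects cancel in some channel. We show that this requires two faults to begin at the same instant, and that for $k_0\geq3$ every diagnostic method has exceptions.

Define the onset time of $j\in\Sigma$ as $t_j=\sup\{t\geq0:\ f_j=0\mbox{ a.e.\ on }[0,t]\}$, and suppose that these times are pairwise distinct. Fix $i\in\Sigma$ and $J\ni i$. Among the indices $j\in\Sigma$ with $g_{ij}^J\not\equiv0$, which include $i$, take the one with the earliest onset and write $g=g_{ij}^J$. For some $T>t_j$, formula (\ref{key}) reduces to
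$$
r_i^J(t)=\int_0^tg(t-s)f_j(s)\,ds,\qquad 0\leq t\leq T.
$$
Since $g$ is analytic and nonzero, there is a least $d\geq0$ with $g^{(d)}(0)\neq0$. If the channel were silent, differentiating $d+1$ times would give
$$
g^{(d)}(0)f_j(t)=-\int_0^tg^{(d+1)}(t-s)f_j(s)\,ds\qquad\mbox{a.e.\ on }[0,T].
$$
Then $\psi(t)=\int_0^t|f_j(s)|\,ds$ would satisfy $\dot\psi\leq\kappa\psi$ for some constant $\kappa$, with $\psi(0)=0$. Gronwall's inequality would give $f_j=0$ on $[0,T]$, contrary to $T>t_j$. We have proved the following.

\begin{prop}
Under the hypotheses of Theorem \ref{main}, let the initial errors be zero and $|\Sigma|\leq k_0-1$. If the onset times are pairwise distinct, then $\hat\Sigma=\Sigma$, whatever the shapes and sizes of the faults.
\end{prop}

For the opposite direction we use the familiar argument on the spark of a matrix \cite{DoEl}, which here equals $k_0+1$. Since $k_0\leq k<m$, there is a set $D$ of $k_0+1$ dependent columns of $W$. Any $k_0$ of them are independent, so $Wc=0$ for a vector $c$ whose support is exactly $D$. By (\ref{plant}), two fault signals that differ by $\alpha(t)c$, with $\alpha$ scalar, are compatible with the same $u$, $x$ and $y$. If no component of $u$ ever vanishes, every fault signal is realized by $\delta_j=1+f_j/u_j$.

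Take distinct $i,j\in D$. Any $f$ with fault set $D\setminus\{i\}$ is then indistinguishable from $f-(f_j/c_j)c$, whose fault set is contained in $D\setminus\{j\}$. If $k_0\geq3$, we can also write $c=c'-c''$, where $c'$ and $c''$ have disjoint supports of sizes $2$ and $k_0-1$. The constant fault signals $c'$ and $c''$ are indistinguishable as well. This proves the next statement.

\begin{prop}\label{limit}
Suppose that no component of $u$ ever vanishes.
\begin{enumerate}
\item There is a set of $k_0$ actuators such that every fault with this fault set gives the same data $(u,y)$ as a fault with a different fault set of size at most $k_0$.
\item If $k_0\geq3$, there are two faults with disjoint nonempty fault sets, each of size at most $k_0-1$, that give the same data $(u,y)$.
\end{enumerate}
\end{prop}
Hence no method based on $(u,y)$ can raise the bound $k_0-1$ in Theorem \ref{main}(c) or, for $k_0\geq3$, identify $\Sigma$ for every fault signal with $|\Sigma|\leq k_0-1$.

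\section{Case study: a plant with four actuators}
Let $n=p=k=3$, $A=-I$, $B=C=I$ and
$$
W=G=\left[\begin{array}{rrrr}1&0&0&1\\0&1&0&1\\0&0&1&-1\end{array}\right].
$$
Up to scaling, the only relation among the columns is $W_1+W_2=W_3+W_4$, so $k_0=3$ and $\hat S=I$. With $M^J=-I$, formulas (\ref{H})--(\ref{K}) give $R^J=W_J^{-1}$ and $F^J=-I$, and both hypotheses of Theorem \ref{main} hold. Define $\varphi_j$ by $\dot\varphi_j=-\varphi_j+f_j$, $\varphi_j(0)=0$. For zero initial errors $r^J=W_J^{-1}\sum_jW_j\varphi_j$, and the channels are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$J$ & actuator 1 & actuator 2 & actuator 3 & actuator 4\\ \hline
$\{1,2,3\}$ & $\varphi_1+\varphi_4$ & $\varphi_2+\varphi_4$ & $\varphi_3-\varphi_4$ & \\ \hline
$\{1,2,4\}$ & $\varphi_1+\varphi_3$ & $\varphi_2+\varphi_3$ & & $\varphi_4-\varphi_3$\\ \hline
$\{1,3,4\}$ & $\varphi_1-\varphi_2$ & & $\varphi_3+\varphi_2$ & $\varphi_4+\varphi_2$\\ \hline
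$\{2,3,4\}$ & & $\varphi_2-\varphi_1$ & $\varphi_3+\varphi_1$ & $\varphi_4+\varphi_1$\\ \hline
\end{tabular}
\end{center}

\subsubsection*{One fault}
If $\Sigma=\{1\}$, the three channels of actuator 1 equal $\varphi_1\not\equiv0$. The first two rows clear the other actuators, so $\hat\Sigma=\{1\}$.

\subsubsection*{Two faults}
If $\Sigma=\{1,2\}$, the first row clears actuator 3 and the second clears actuator 4. The only channels of actuators 1 and 2 that can be silent are $\pm(\varphi_1-\varphi_2)$. Thus $\hat\Sigma=\{1,2\}$ exactly when $f_1\not\equiv f_2$.

\subsubsection*{Exact compensation}
The remaining case $f_1\equiv f_2$ is ambiguous for the plant itself. For $u\equiv(1,1,1,1)^T$, the losses of effectiveness
$$
\Delta=\mathrm{diag}(\tfrac12,\tfrac12,1,1)\qquad\mbox{and}\qquad\Delta=\mathrm{diag}(1,1,\tfrac12,\tfrac12)
$$
both produce $\tau=(\tfrac32,\tfrac32,0)^T$. The fault is detected, as Theorem \ref{main}(a) guarantees, but no processing of $u$ and $y$ can tell which pair of actuators is responsible.

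\end{document}
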